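# ON THE DISPERSION OF THE MULTIVARIATE MEDIAN IN AN ARBITRARY NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bose and Chaudhuri (1993) showed that the asymptotic dispersion matrix of the Euclidean $L_1$ median can be estimated at the rate $n^{-1/2}$ in dimensions $d\ge3$, with no smoothness assumption on the density. We determine how far this result extends to other norms on $R^d$, $d\ge2$. For densities that are bounded by a multiple of $(1+|x|)^{-d}$ and have a nondegenerate median, the best possible rate is $\omega(n^{-1/2})$, where $\omega$ is the local $L^1$ modulus of continuity of the Hessian of the norm. Their split sample estimate attains this rate whenever it tends to zero. No estimate has a better rate over this class, even for the generalized variance, and even if uniformity in the density is not required. Hence $n^{1/2}$-consistent estimation is possible exactly when the Hessian is locally of bounded variation. For the $\ell_p$ norm with $1<p<2$, the best rate is $n^{-(p-1)/2}$ in every dimension $d\ge2$. For $d\ge3$, arbitrarily slow rates occur among norms arbitrarily close to the Euclidean one. For smooth densities whose gradients obey the same tail bound, $n^{1/2}$-consistency is possible exactly when the Hessian is locally square integrable.

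*Key words and phrases*: Asymptotic dispersion matrix, bounded variation, generalized variance, $\ell_p$ median, minimax lower bound, modulus of continuity, sample splitting.

## 1. Introduction

The asymptotic variance of the univariate sample median involves the value of the density at a single point, and it cannot be estimated at the rate $n^{-1/2}$ in a nonparametric model. The bootstrap, for example, achieves only $n^{-1/4}$ (Hall and Martin (1988)). Bose and Chaudhuri (1993) found a very different situation for the multivariate $L_1$ median. Assuming only a locally bounded density, they gave a split sample estimate of the dispersion matrix with error $O_P(n^{-1/2})$ for $d\ge3$, and $o_P(n^{-r})$ for every $r<1/2$ when $d=2$. They concluded that the difficulty essentially belongs to univariate data. Other estimates were studied by Bose (1995), Möttönen *et al.* (2010) and Godichon-Baggioni and Lu (2023). These works give consistency results and upper bounds for the Euclidean norm.

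Every norm $N$ defines a median, by minimization of $\sum_iN(X_i-\phi)$ (see Kemperman (1987), and Chakraborty (2001) for $\ell_p$ norms). Its asymptotic normality belongs to the theory of convex M-estimation (Haberman (1989), Niemiro (1992)). One may therefore ask for which norms the conclusion of Bose and Chaudhuri holds, and whether a better estimate exists when theirs is slow.

In this paper we answer both questions for every norm, under a mild tail condition on the density. A single modulus of continuity gives the optimal rate, and the split sample estimate attains it whenever any estimate is uniformly consistent. High dimension alone does not make the problem easy. Among the $\ell_p$ norms with $1<p<\infty$ and $d\ge3$, the Euclidean norm lies exactly at the edge of the range in which $n^{-1/2}$ is attainable. We also determine when smoothness of the density restores this rate. We know of no published lower bounds for this problem with a general norm.

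Several of our tools are classical. The reduction of lower bounds to two-point problems follows Le Cam, in the form used by Donoho and Liu (1991). Lower bounds at fixed distributions were obtained for other functionals by Ritov and Bickel (1990); ours use the category argument of the uniform boundedness principle. The upper bound uses the integration by parts behind the Gagliardo–Nirenberg inequalities (Nirenberg (1959)). The role of square integrability in Theorem 2.2 parallels the result of van der Vaart (1991) on regular estimates. The threshold $p=3/2$ is familiar from Bahadur representations of $L_p$ estimates (Niemiro (1992), Arcones (1996)).

## 2. The estimate, main results and discussion

Let $N$ be a norm on $R^d$, $d\ge2$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and also for the total variation of a matrix valued measure. Let $K_r=\{x:|x|<r\}$.

The gradient $U=\nabla N$ exists almost everywhere and is bounded and odd. We put $U=0$ where it does not exist. Since $N$ is convex, its distributional Hessian $Q$ is a locally finite measure with nonnegative definite values. Homogeneity gives
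$$Q(rE)=r^{d-1}Q(E),\qquad r>0. \tag{2.1}$$
If $Q$ is absolutely continuous, we identify it with its density and say that *$Q$ is a function*. For the Euclidean norm, $Q(x)=|x|^{-1}(I_d-|x|^{-2}xx^T)$. Put $\Delta_hQ=Q(\cdot+h)-Q$, and define
$$\omega(t)=\sup_{|h|\le t}|\Delta_hQ|(K_1),\qquad r_n=\omega(n^{-1/2}).$$
When $Q$ is a function, $|\Delta_hQ|(K_1)=\int_{K_1}|Q(x+h)-Q(x)|\,dx$.

For a function $g$, let $\|g\|_{(0)}=\sup_x(1+|x|)^d|g(x)|$, and put
$$\Psi_g(\phi)=\int U(x-\phi)g(x)\,dx,\qquad G_g(\phi)=\int g(x+\phi)\,Q(dx),$$
$$H_g(\phi)=\int U(x-\phi)U(x-\phi)^Tg(x)\,dx.$$
Let $X_1,X_2,\dots$ be i.i.d. with density $f$. A median $\theta$ of $f$ minimizes $E\{N(X_1-\phi)-N(X_1)\}$, or equivalently solves $\Psi_f(\theta)=0$.

*Condition 2.1.* We have $\|f\|_{(0)}<\infty$. If $Q$ is not a function, $f$ is continuous. The matrices $A=G_f(\theta)$ and $B=H_f(\theta)$ are nonsingular at a median $\theta$.

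Under this condition $\theta$ is unique, and the sample median is asymptotically normal with dispersion $n^{-1}\Sigma$, where $\Sigma=A^{-1}BA^{-1}$ (see Subsection 3.1). We write $V(f)=\det\Sigma$ for the generalized variance.

The estimate of Bose and Chaudhuri makes sense whenever $Q$ is a function. Choose $S_n\subset\{1,\dots,n\}$ of size $k_n$, with $k_n/n$ bounded away from 0 and 1. Let $\theta_n^*$ be a measurable minimizer of $\sum_{i\in S_n}N(X_i-\phi)$, and put
$$\hat A_n=\frac1{n-k_n}\sum_{i\notin S_n}Q(X_i-\theta_n^*),\qquad \hat B_n=\frac1{n-k_n}\sum_{i\notin S_n}U(X_i-\theta_n^*)U(X_i-\theta_n^*)^T.$$
Then $\hat\Sigma_n=\hat A_n^{-1}\hat B_n\hat A_n^{-1}$, with $\hat\Sigma_n=0$ if $\hat A_n$ is singular.

Upper bounds will be uniform over the class $\mathcal F(M)$ of densities satisfying Condition 2.1 for which $\|f\|_{(0)}$, $|\theta|$, $|A^{-1}|$ and $|B^{-1}|$ are at most $M$. Lower bounds will hold on a much smaller class. Let $f_0$ be the standard normal density, and let
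$$\mathcal G=\Big\{f_0+g:\ g\text{ is continuous and vanishes outside }K_2,\ \int g=0,\ \sup|g|<\epsilon\Big\}.$$
Here $\epsilon>0$ is any sufficiently small number. We shall see that $\mathcal G\subset\mathcal F(M)$ for large $M$.

**THEOREM 2.1.** *Let $N$ be any norm on $R^d$, $d\ge2$.*

(i) *If $Q$ is a function, then $\hat\Sigma_n-\Sigma=O_P(r_n)$, uniformly over each $\mathcal F(M)$.*

(ii) *There is $c>0$ such that, for all large $n$ and every estimate $T_n$,*
$$\sup_{f\in\mathcal G}P_f\{|T_n-V(f)|>cr_n\}>1/4.$$

(iii) *Let $a_n>0$ be such that $r_n/a_n$ is unbounded. For every sequence of estimates $T_n$, there is a fixed $f\in\mathcal G$ at which $T_n-V(f)$ is not $O_P(a_n)$. Such densities form a residual subset of $\mathcal G$ in the uniform metric.*

(iv) *We have $r_n\to0$ if and only if $Q$ is a function. We have $r_n=O(n^{-1/2})$ if and only if $Q$ is a function of locally bounded variation.*

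The determinant is Lipschitz on bounded sets, so lower bounds for $V(f)$ apply to $\Sigma$ as well. Thus an estimate of $\Sigma$ with error $O_P(a_n)$ at every density satisfying Condition 2.1 exists **if and only if** $r_n=O(a_n)$. Part (iii) is needed here because the theorem of Bose and Chaudhuri concerns each fixed density, and a minimax bound alone would not rule out an improvement of such a statement.

To describe the effect of smoothness, let $\beta>0$ and $m=\lceil\beta\rceil$, and define the weighted Hölder norm
$$\|g\|_{(\beta)}=\sum_{j=0}^{m-1}\|\nabla^jg\|_{(0)}+\sup_{0<|h|\le1}|h|^{m-1-\beta}\|\Delta_h\nabla^{m-1}g\|_{(0)}.$$

**THEOREM 2.2.** *If $Q$ is a locally square integrable function, then $\hat\Sigma_n-\Sigma=O_P(n^{-1/2})$ whenever Condition 2.1 holds and $\|f\|_{(1)}<\infty$. Otherwise, for every sequence of estimates $T_n$, there is an infinitely differentiable $f\in\mathcal G$ at which $T_n-V(f)$ is not $O_P(n^{-1/2})$.*

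The next theorem evaluates these criteria. All orders refer to $t\downarrow0$, and $\asymp$ means that the ratio is bounded away from zero and infinity.

**THEOREM 2.3.** (i) *Suppose that $N$ is nondifferentiable at every point of a nonempty $C^1$ submanifold of dimension $d-2$. This holds for every norm when $d=2$. Then $\omega(t)\ge ct\log(1/t)$ for some $c>0$, and $Q$ is not a locally square integrable function.*

(ii) *For the $\ell_p$ norm,*
$$\omega(t)\asymp\begin{cases}t^{p-1},&1<p<2,\ d\ge2,\\ t\log(1/t),&2\le p<\infty,\ d=2,\\ t,&2\le p<\infty,\ d\ge3.\end{cases}$$
*For $1<p<\infty$, $Q$ is locally square integrable if and only if $d\ge3$ and $p>3/2$.*

(iii) *Let $N$ be the operator norm on $d_1\times d_2$ matrices, $d_1\ge d_2\ge2$. Then $\omega(t)\asymp t\log(1/t)$ for real matrices, and $\omega(t)\asymp t$ for complex matrices, regarded as a real vector space.*

(iv) *Let $d\ge3$, and let $w$ be continuous, concave and nondecreasing on $[0,\infty)$, with $w(0)=0<w(1)$. For every $\delta>0$ there is a norm, continuously differentiable away from the origin, such that $|x|\le N(x)\le(1+\delta)|x|$ and $\omega(t)\asymp w(t)$.*

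The exceptional behavior of the Euclidean plane is therefore an effect of codimension two. It recurs in arbitrarily high dimensions for real matrices, while complex matrices admit the rate $n^{-1/2}$. For $\ell_p$ norms we can also say exactly how much is gained from a given degree of smoothness.

**THEOREM 2.4.** *Let $N$ be the $\ell_p$ norm, with $d\ge3$, $1<p<2$ and $p\ne3/2$. Let $\beta>0$, $\beta\ne2-p$, and put*
$$\kappa=\min\Big\{\frac12,\ \frac{\beta+p-1}{2},\ \frac{\beta+p-1}{2\beta+1}\Big\}.$$
*For large $M$, the minimax rate for $\Sigma$ and for $V(f)$ over $\{f\in\mathcal F(M):\|f\|_{(\beta)}\le M\}$ is $n^{-\kappa}$. That is, some estimate has error $O_P(n^{-\kappa})$ uniformly over this class, and Theorem 2.1(ii) holds for this class with $n^{-\kappa}$ in place of $r_n$.*

It may help to explain why one modulus suffices in Theorem 2.1. The estimate $\hat A_n$ has two sources of error. It is centered at a point about $n^{-1/2}$ away from $\theta$, and it averages terms that may have infinite variance. Because $Q$ is the derivative of a bounded function, the second error is never of larger order than the worst case of the first. The first cannot be avoided by any method. A smooth change in $f$, too small to be reliably detected, moves the median by a multiple of $n^{-1/2}$ while leaving the rough features of $f$ in place.

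## 3. Proofs of the theorems

Constants $c,C>0$ may depend on the norm and on the class under consideration. Fix a smooth probability density $\eta$ supported in $K_1$. Put $\eta_t=t^{-d}\eta(\cdot/t)$, $N_t=N*\eta_t$ and $Q_t=Q*\eta_t=\nabla^2N_t$. Let $\Omega_0=K_1$ and $\Omega_j=K_{2^j}\setminus K_{2^{j-1}}$ for $j\ge1$. All four proofs use the following proposition.

**PROPOSITION 3.1.** *Let $0<t\le1$.*

(a) *We have $\omega(\lambda t)\le C\lambda\omega(t)$ for $1\le\lambda\le1/t$, and $\omega(t)\ge ct$.*

(b) *If $g$ is an integrable Borel function with $\|g\|_{(0)}\le1$, $\phi$ lies in a fixed bounded set, and $|h|\le t$, then*
$$|G_g(\phi)|\le C,\qquad|\Delta_hG_g(\phi)|\le C\omega(t),\qquad|\Delta_h\Psi_g(\phi)|+|\Delta_hH_g(\phi)|\le Ct.$$
*Also $|\Delta_hG_g(\phi)|\le C\|g\|_{(1)}t$.*

(c) *We have $|Q-Q_t|(K_1)\le\omega(t)$ and $\int_{K_1}|Q_t|^2\le C\omega(t)/t$.*

PROOF. By (2.1),
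$$|\Delta_hQ|(K_R)=R^{d-1}|\Delta_{h/R}Q|(K_1)\le R^{d-1}\omega(|h|),\qquad R\ge1. \tag{3.1}$$
Dividing a translation into $\lceil\lambda\rceil$ equal steps and using $R=2$ proves the first part of (a). The second follows with $\lambda=1/t$, provided $\omega(1)>0$. If $\omega(1)=0$, then $Q$ is translation invariant by (3.1). Then (2.1) forces $Q=0$, which is impossible for a norm.

For (b), note that $|g(x+\phi)|\le C2^{-jd}$ on $\Omega_j$, and that
$$\Delta_hG_g(\phi)=\int g(x+\phi)\,\Delta_{-h}Q(dx). \tag{3.2}$$
Sum over the shells, using (2.1), (3.1) and $\int_{K_R}|\Delta_{-h}U|\le|h|\,|Q|(K_{R+1})$. Each sum is a geometric series, and this gives the three displayed bounds. The last assertion follows from $\Delta_hG_g=G_{\Delta_hg}$.

For (c), we have the identities of measures
$$Q_t-Q=\int\Delta_{-y}Q\ \eta_t(y)\,dy,\qquad \partial_iQ_t=\int\Delta_{-y}Q\ \partial_i\eta_t(y)\,dy.$$
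They give the first bound, and also $\int_{K_2}|\partial_iQ_t|\le C\omega(t)/t$. Let $\chi\ge0$ be smooth, supported in $K_2$ and equal to one on $K_1$. Since $\nabla N_t$ is bounded uniformly in $t$,
$$\int\chi\,(\partial_i\partial_jN_t)^2=-\int\partial_jN_t\ \partial_i(\chi\,\partial_i\partial_jN_t)\le C\int_{K_2}(|Q_t|+|\partial_iQ_t|)\le C+C\omega(t)/t.$$
Now use (a). □

Theorem 2.1(iv) follows. If $Q$ is a function, then $\omega(t)\to0$ by continuity of translation in $L^1$. Conversely, if $\omega(t)\to0$, then (c) shows that $Q$ is absolutely continuous on $K_1$, and hence everywhere. By (3.1), the condition $\omega(t)=O(t)$ is the usual characterization of locally bounded variation by difference quotients. Since $\omega$ is monotone, it is enough to consider $t=n^{-1/2}$.

### 3.1 *The upper bounds*

Under Condition 2.1, the convex function $E\{N(X_1-\phi)-N(X_1)\}$ has gradient $-\Psi_f$ and distributional Hessian $G_f$. The latter is continuous. This follows from Proposition 3.1(b) if $Q$ is a function, and from dominated convergence if $f$ is continuous. So the criterion is twice continuously differentiable, and $\theta$ is unique. We use the following result of Hjort and Pollard (1993).

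*Fact 3.1.* Suppose that random convex functions on $R^d$ equal $\frac12u^TAu-u^TZ_k+o_P(1)$ for each fixed $u$, where $A$ is positive definite and $Z_k=O_P(1)$. Then their minimizers equal $A^{-1}Z_k+o_P(1)$.

For $v=k^{-1/2}u$, the variables
$$N(X_i-\theta-v)-N(X_i-\theta)+v^TU(X_i-\theta)$$
lie almost surely in $[0,C|v|]$. A sum of $k$ of them has mean
$$\int_0^1(1-s)\,u^TG_f(\theta+sv)u\,ds=\tfrac12u^TAu+o(1),$$
and therefore has variance $O(k^{-1/2})$. Fact 3.1 applies with $Z_k=k^{-1/2}\sum_{i\le k}U(X_i-\theta)$, and gives the asserted asymptotic normality.

Now let $Q$ be a function. By Proposition 3.1(b), the same argument applies along any sequence in $\mathcal F(M)$ whose matrices $A$ converge. Every sequence has such a subsequence. Hence $\theta_n^*-\theta=O_P(t)$ uniformly over $\mathcal F(M)$, where $t=n^{-1/2}$. Parts (a) and (b) of the proposition give, uniformly,
$$G_f(\theta_n^*)-A=O_P(\omega(t)),\qquad H_f(\theta_n^*)-B=O_P(t). \tag{3.3}$$
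Condition on the observations indexed by $S_n$, and write $\phi=\theta_n^*$. We may suppose that $|\phi|\le M+1$. The conditional means of $\hat A_n$ and $\hat B_n$ are $G_f(\phi)$ and $H_f(\phi)$. Since $U$ is bounded, $\hat B_n-B=O_P(t)$.

Define $\tilde Q(x)=2^{-j}Q_t(2^{-j}x)$ for $x\in\Omega_j$. By homogeneity and Proposition 3.1(c),
$$\int_{\Omega_j}|Q-\tilde Q|\le2^{j(d-1)}\omega(t),\qquad\int_{\Omega_j}|\tilde Q|^2\le C2^{j(d-2)}\omega(t)/t.$$
For $i\notin S_n$, the conditional density of $Y=X_i-\phi$ is at most $C2^{-jd}$ on $\Omega_j$. Thus, conditionally,
$$E|\hat A_n-G_f(\phi)|\le2E|Q(Y)-\tilde Q(Y)|+\Big\{\frac{E|\tilde Q(Y)|^2}{n-k_n}\Big\}^{1/2}\le C\omega(t)+C\{t\omega(t)\}^{1/2}\le C\omega(t).$$
With (3.3), this gives $\hat A_n-A=O_P(r_n)$. Since $r_n\to0$ and $|A^{-1}|\le M$, Theorem 2.1(i) follows.

If $Q$ is locally square integrable, summation over the shells gives $E|Q(Y)|^2\le C$. If also $\|f\|_{(1)}<\infty$, then $G_f$ is locally Lipschitz. Both errors in $\hat A_n$ are then $O_P(t)$, which proves the first assertion of Theorem 2.2.

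### 3.2 *The lower bounds*

The matrices $Q(K_1)$ and $\int_{K_1}UU^T$ are positive definite. Indeed, if either annihilated a vector $v\ne0$, then $N$ would be affine along lines parallel to $v$, contrary to $N(v)+N(-v)>0$.

For small $\epsilon$, all $f\in\mathcal G$ are bounded below on $K_2$ by a common positive constant. Therefore $G_f(\phi)\ge cI_d$ and $H_f(\phi)\ge cI_d$ for $|\phi|\le1$. Since $\Psi_{f_0}(0)=0$, we have $|\Psi_f(0)|\le C\epsilon$. Strong convexity shows that, for small $\epsilon$, the median lies in $K_{1/2}$ and is a Lipschitz function of $f\in\mathcal G$ in the uniform metric. It follows that $\mathcal G\subset\mathcal F(M)$ for large $M$. It also follows that $V$ is continuous on $\mathcal G$ and bounded away from zero and infinity.

For a convex set $O\subset\mathcal G$, define
$$\mu_O(t)=\sup\{|V(f)-V(f')|:f,f'\in O,\ \|f-f'\|_{L^2}\le t\}.$$
Subdividing segments gives
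$$\mu_O(jt)\le j\mu_O(t),\qquad j=1,2,\dots. \tag{3.4}$$
The Kullback–Leibler divergence between members of $\mathcal G$ is at most $C\|f-f'\|_{L^2}^2$. So if $\|f-f'\|_{L^2}\le cn^{-1/2}$, with $c$ small, the laws of the two samples are within $1/4$ in total variation. Suppose that an estimate is within $a$ of the true value with probability at least $3/4$ under each law. Then the two events of success intersect, and $|V(f)-V(f')|\le2a$. Together with (3.4), this proves
$$\sup_{f\in O}P_f\{|T_n-V(f)|>a\}\le1/4\quad\Longrightarrow\quad\mu_O(n^{-1/2})\le Ca. \tag{3.5}$$

**PROPOSITION 3.2.** *Let $f_1\in\mathcal G$ be infinitely differentiable, with median $\theta_1$. Let $\beta\ge0$, $\tau>0$ and $O=\{f\in\mathcal G:\|f-f_1\|_{(\beta)}<\tau\}$. There are $c,t_0>0$ such that the following hold for all $t\le t_0$ and all continuous $g$ that vanish outside $K_2$ and satisfy $\|g\|_{(\beta)}\le1$.*

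(a) $\mu_O(t)\ge ct$.

(b) *If $\|g\|_{L^2}\le t$, then $\mu_O(t)\ge c|G_g(\theta_1)|$.*

(c) *If $|h|\le t$, then $\mu_O(t)\ge c|\Delta_hG_g(\theta_1)|$.*

*The same is true when both $O$ and $g$ are restricted to infinitely differentiable functions.*

PROOF. We first construct perturbations that change $A$ alone. Let $\mathcal D=C_c^\infty(K_2)$ and
$$\Lambda(g)=\Big(\int g,\ \Psi_g(\theta_1),\ H_g(\theta_1)\Big).$$
This map is continuous on $L^2(K_2)$ and has finite dimensional range. Its restriction to the dense subspace $\mathcal D$ has the same range, so it has a linear right inverse $R$ with values in $\mathcal D$. Put $\tilde g=g-R\Lambda(g)$. Then $\Lambda(\tilde g)=0$, and each Hölder norm of $\tilde g-g$ is $O(\|g\|_{L^2})$. Adding a small function in the kernel of $\Lambda$ to $f_1$ leaves the total mass, the median and $B$ unchanged.

We claim that the linear space
$$\mathcal V=\{G_s(\theta_1):s\in\mathcal D,\ \Lambda(s)=0\}$$
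contains every matrix obtained by integrating a function against $Q$. Let $P$ be a symmetric matrix orthogonal to $\mathcal V$. The functional $s\mapsto\operatorname{tr}\{PG_s(\theta_1)\}$ on $\mathcal D$ vanishes on the kernel of $\Lambda$, so it is a linear combination of the components of $\Lambda$. Hence the measure $\operatorname{tr}(PQ)$ has a bounded density on $K_1$. For a bounded Borel set $E$, (2.1) now gives $r^{d-1}\operatorname{tr}\{PQ(E)\}=O(r^d)$ as $r\downarrow0$. So $\operatorname{tr}(PQ)=0$, which proves the claim. Choose a linear map $\Gamma\mapsto s_\Gamma$ from $\mathcal V$ into $\mathcal D$ such that $\Lambda(s_\Gamma)=0$ and $G_{s_\Gamma}(\theta_1)=\Gamma$.

Let $A_1=G_{f_1}(\theta_1)$. For small $\delta>0$, the density $f_1+\delta s_{A_1}$ lies in $O$ and has generalized variance $(1+\delta)^{-2d}V(f_1)$. So $V$ is not constant on $O$, and (3.4) proves (a).

Put $\Gamma=G_g(\theta_1)$ in case (b), and $\Gamma=\Delta_hG_g(\theta_1)$ in case (c). Then $\Gamma\in\mathcal V$ and $|\Gamma|\le C$. We may assume that $\Gamma\ne0$. For a small fixed $\delta>0$, let
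$$p_i=f_1+i\delta s_{\Gamma/|\Gamma|},\qquad i=0,1.$$
We construct two pairs $(q_i,q_i')$. In case (b), take $q_i=p_i$ and $q_i'=p_i+\delta\tilde g$.

In case (c), take $q_i=p_i+\delta\tilde g$, which has median $\theta_1$. Fix $u_1,\dots,u_d\in\mathcal D$ with $\int u_j=0$ and $\Psi_{u_j}(\theta_1)=e_j$, the $j$-th coordinate vector. Such functions exist. Otherwise $v^TU$ would be almost everywhere constant on $K_1$ for some $v\ne0$, and the constant would be zero because $U$ is odd. By Proposition 3.1(b),
$$\Psi_{u_j}(\theta_1+h)=e_j+O(t),\qquad\Psi_{q_i}(\theta_1+h)=O(t).$$
For small $t$ we can therefore choose $b_{ij}=O(t)$ so that $q_i'=q_i+\sum_jb_{ij}u_j$ has median exactly $\theta_1+h$. Note that $\|q_i-\delta g\|_{(1)}\le C$, so $\Delta_hG_{q_i}(\theta_1)=\delta\Gamma+O(t)$.

In both cases all four densities lie in $O$, provided $\delta$ and $t_0$ are small, independently of $g$ and $h$. They are smooth if $g$ is smooth. We have $\|q_i-q_i'\|_{L^2}\le Ct$, and the matrices $B$ of $q_i$ and $q_i'$ differ by $O(t)$. Their matrices $A$ are $Z(0,i)$ and $Z(1,i)+O(t)$ respectively, where
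$$Z(a,b)=G_{q_0}(\theta_1)+a\delta\Gamma+b\delta\Gamma/|\Gamma|,\qquad0\le a,b\le1.$$
For small $\delta$ these matrices are close to $A_1$, and so are uniformly positive definite. Let $J_i=\log\det Z(1,i)-\log\det Z(0,i)$. Differentiating twice gives
$$J_0-J_1=\frac{\delta^2}{|\Gamma|}\int_0^1\!\!\int_0^1|Z^{-1/2}\Gamma Z^{-1/2}|^2\,da\,db\ge c|\Gamma|.$$
Since $\log V(q_i')-\log V(q_i)=-2J_i+O(t)$, one of the two pairs shows that $\mu_O(Ct)\ge c|\Gamma|-Ct$. By (3.4) and (a), it follows that $|\Gamma|\le C\mu_O(t)$. □

*Proof of Theorem 2.1(ii) and (iii).* Take $\beta=0$ in Proposition 3.2. Choose $|h|\le t$ with $|\Delta_{-h}Q|(K_1)\ge\omega(t)/2$. One of the $d^2$ entries has variation at least $\omega(t)/(2d^2)$. Hence there is a continuous $g_0$, compactly supported in $K_1$, with
$$|g_0|\le1,\qquad\Big|\int g_0\,d(\Delta_{-h}Q)\Big|\ge\frac{\omega(t)}{4d^2}.$$
Apply (3.2) and Proposition 3.2(c) to $g=3^{-d}g_0(\cdot-\theta_1)$. We obtain
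$$\mu_O(t)\ge c\,\omega(t)\quad\text{for all small }t, \tag{3.6}$$
with $c$ depending on $O$. Together with (3.5), this proves (ii).

For (iii), consider the sets
$$F_j=\big\{f\in\mathcal G:P_f\{|T_n-V(f)|>ja_n\}\le1/4\text{ for all }n\ge j\big\}.$$
They are closed in $\mathcal G$, because $V$ is continuous and the law of the sample is continuous in total variation. Their union contains every $f$ at which the error is $O_P(a_n)$. Smooth densities are dense in $\mathcal G$. So if some $F_j$ had an interior point, it would contain a set $O$ of the kind just considered. Then (3.5) and (3.6) would give $r_n=O(a_n)$, contrary to assumption. Each $F_j$ is therefore nowhere dense. Since $\mathcal G$ is an open subset of a complete metric space, Baire's theorem completes the proof. □

*Proof of the second assertion of Theorem 2.2.* Give the smooth members of $\mathcal G$ the topology of uniform convergence of all derivatives. They again form a Baire space. Suppose that $T_n$ is $n^{1/2}$-consistent at all of them. Then one of the sets $F_j$, defined with $a_n=n^{-1/2}$, has an interior point in this space. It contains a set $O$ as in the smooth version of Proposition 3.2, for some $\beta$ and $\tau$. By (3.5), $\mu_O(n^{-1/2})\le Cn^{-1/2}$ for large $n$.

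Given a nonzero $g\in\mathcal D$, apply Proposition 3.2(b) to $n^{-1/2}g/\|g\|_{L^2}$, with $n$ large. This gives $|G_g(\theta_1)|\le C\|g\|_{L^2}$, where $C$ does not depend on $g$. By the Riesz representation theorem, $Q$ is a square integrable function on $K_1$. By (2.1), it is locally square integrable on $R^d$. □

### 3.3 *The examples*

*Proof of Theorem 2.3(i).* Let $\mathcal Z$ be the submanifold. By homogeneity we may assume that it contains a point $z_0\in K_{1/2}$. Choose a basis of unit vectors $v_1,\dots,v_d$, none tangent to $\mathcal Z$ at $z_0$. Choose two-dimensional subspaces $\Pi_i\ni v_i$ complementary to the tangent space. Shrink $\mathcal Z$ so that it lies in $K_{1/2}$ and projects diffeomorphically onto an open subset of each $\Pi_i^\perp$.

A convex function with two-sided derivatives along a basis at a point is differentiable there. So for some $v=v_i$ and $a>0$, the one-sided directional derivatives satisfy $N'(z;v)+N'(z;-v)\ge a$ on a subset of $\mathcal Z$ of positive $(d-2)$-dimensional measure. For such $z$, convexity and $|N_t-N|\le Ct$ give
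$$v^T\{\nabla N_t(z+rv)-\nabla N_t(z-rv)\}\ge\frac{N_t(z+rv)+N_t(z-rv)-2N_t(z)}r\ge a-\frac{Ct}r.$$
For $C't\le r\le1/2$ the right side is at least $a/2$. The integral of $|Q_t|$ over the circle of radius $r$ about $z$ in $z+\Pi_i$ is then at least $a/2$. By the Cauchy–Schwarz inequality, that of $|Q_t|^2$ is at least $a^2/(8\pi r)$. Integrate over $r$ and, if $d>2$, over the parallel planes. The result is
$$\int_{K_1}|Q_t|^2\ge c\log(1/t).$$
Proposition 3.1(c) gives the bound on $\omega$. If $Q$ were locally square integrable, the left side would stay bounded. □

The remaining parts use two inequalities. First, let $\rho\ge0$ have Lipschitz constant one, and suppose that the distributional derivative $\nabla^3N$ is locally integrable on $\{\rho>0\}$. Splitting $K_1$ according to whether $\rho\le2t$ gives
$$\omega(t)\le2|Q|(K_2\cap\{\rho\le3t\})+t\int_{K_2\cap\{\rho>t\}}|\nabla^3N|. \tag{3.7}$$
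Second,
$$\operatorname{tr}Q(K_1\cap\{0<x_1\le t\})\le C\omega(t). \tag{3.8}$$
To see this, take $g=\chi1_{\{x_1>0\}}$, with $\chi$ as in the proof of Proposition 3.1. The difference $g(x)-g(x-te_1)$ equals $\chi(x)1_{\{0<x_1\le t\}}$ up to a term that is $O(t)$ and supported in $K_3$. Now apply Proposition 3.1(a) and (b).

*Proof of Theorem 2.3(ii).* For $p>1$, the derivative of $|s|^p$ is locally absolutely continuous. By (2.1), $Q$ has no mass at the origin. So $Q$ is a function.

For $p\ge2$, $\nabla^3N$ is locally integrable away from the origin and is homogeneous of degree $-2$. With $\rho(x)=|x|$, (3.7) gives
$$\omega(t)\le Ct^{d-1}+Ct\int_t^2r^{d-3}dr.$$
Part (i) and Proposition 3.1(a) supply the matching lower bounds.

For $1<p<2$, take $\rho(x)=\min_i|x_i|$. Direct differentiation gives
$$|\nabla^jN(x)|\le C|x|^{1-p}\rho(x)^{p-j},\qquad j=2,3. \tag{3.9}$$
Let $x^{(i)}$ denote $x$ with its $i$-th coordinate removed. Where $\rho(x)=|x_i|$, bound $|x|^{1-p}$ by $|x^{(i)}|^{1-p}$, which is locally integrable on $R^{d-1}$. Both terms in (3.7) are then $O(t^{p-1})$. On the other hand,
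$$Q_{11}(x)=(p-1)|x_1|^{p-2}N(x)^{1-2p}\sum_{i>1}|x_i|^p\asymp|x_1|^{p-2} \tag{3.10}$$
for $|x_1|\le1$ and $1/8\le|x^{(1)}|\le1/4$. So (3.8) gives $\omega(t)\ge ct^{p-1}$.

Local square integrability fails for $d=2$ by part (i). For $d\ge3$, it is equivalent to square integrability on the unit sphere, by homogeneity. On the sphere $Q$ is bounded if $p\ge2$. If $p<2$, then (3.9) and (3.10) give the criterion $2(p-2)>-1$. □

*Proof of Theorem 2.3(iii).* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $x$, so that $N=\sigma_1$, and put $\rho=(\sigma_1-\sigma_2)/2$. The number $\sigma_1$ is the largest eigenvalue of the Hermitian matrix with off-diagonal blocks $x,x^*$ and zero diagonal blocks, and its spectral gap is $2\rho$. The perturbation series for a simple eigenvalue (Kato (1966), Chapter II) gives $|\nabla^3N|\le C\rho^{-2}$ on $\{\rho>0\}$.

Put $\nu=1$ in the real case and $\nu=2$ in the complex case. The image of Lebesgue measure under the singular value map has density proportional to
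$$\prod_{i<j}(\sigma_i^2-\sigma_j^2)^\nu\prod_i\sigma_i^{\nu(d_1-d_2+1)-1}$$
(see Edelman and Rao (2005)). Hence $K_3\cap\{\rho\le r\}$ has volume $O(r^{\nu+1})$.

Let $\zeta$ be the product of $(2-\rho/r)_+$ with a fixed smooth nonnegative cutoff that equals one on $K_2$ and is supported in $K_3$. Then
$$|Q|(K_2\cap\{\rho\le r\})\le\int\zeta\,d(\operatorname{tr}Q)=-\int U^T\nabla\zeta\le Cr^\nu.$$
The volume bound also shows that the integral in (3.7) is $O(\log(1/t))$ for $\nu=1$, and $O(1)$ for $\nu=2$. This proves both upper bounds.

The lower bound in the complex case is Proposition 3.1(a). For the real case, recall that real symmetric matrices whose largest eigenvalue has multiplicity exactly two form a submanifold of codimension two (von Neumann and Wigner (1929)). The map $x\mapsto x^Tx$ is a submersion at matrices of full rank. So $\{\sigma_1=\sigma_2\}$ contains a submanifold of codimension two. At its points, two orthogonal pairs of leading singular vectors give distinct subgradients of $N$. Part (i) applies. □

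*Proof of Theorem 2.3(iv).* Average $w(\lambda t)$ against a smooth probability density in $\lambda$ supported in $[1,2]$, and rescale. This preserves the order of $w$, so we may assume that $w$ is smooth on $(0,\infty)$ and that $w(1)=1$. We may also assume that $\delta<1$. Put
$$v(s)=\int_0^{|s|}w(u)\,du,\qquad s=x_1/|x|,\qquad N(x)=|x|\{1+\delta v(s)\}.$$
Away from the origin, $N$ is continuously differentiable, and its distributional Hessian is the function
$$Q=[1+\delta\{v(s)-sv'(s)\}]\,\nabla^2|x|+\delta|x|\,w'(|s|)\,\nabla s\,\nabla s^T.$$
This is nonnegative definite. So $N$ is convex on segments that avoid the origin, and by continuity on all segments. It is therefore a norm, and it has the stated bounds. Moreover,
$$|Q|\le C|x|^{-1}\{1+w'(|s|)\},\qquad|\nabla^3N|\le C|x|^{-2}\{1+w'(|s|)+|w''(|s|)|\}\quad(x_1\ne0).$$

Use (3.7) with $\rho=|x_1|$, and pass to polar coordinates. Since $d\ge3$, the first coordinate of a uniform point on the sphere has a bounded density. Since $w''\le0$, we obtain
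$$\omega(t)\le C\int_0^2r^{d-2}\{t/r+w(3t/r)\}\,dr+Ct\int_0^2r^{d-3}\{1+w'(t/r)\}\,dr.$$
For $r\le2$ and $t\le1$, concavity gives $w(3t/r)\le3w(t)/r$, $tw'(t/r)\le2w(t)$ and $t\le w(t)$. Hence $\omega(t)\le Cw(t)$.

Finally, $\operatorname{tr}Q\ge\delta w'(|s|)(1-s^2)/|x|$. Integrating this over $\{1/2<|x|<1,\ 0<s\le t\}$ and using (3.8) gives $\omega(t)\ge cw(t)$. □

### 3.4 *Hölder densities and the $\ell_p$ norm*

We now prove Theorem 2.4. Put $\gamma=\beta+p-1$, $m=\lceil\beta\rceil$ and $t=n^{-1/2}$. Note that $\gamma\ne1$.

For $|h|\le1$ we have $\|\Delta_h^mf\|_{(0)}\le C|h|^\beta$. Proposition 3.1(b) and Theorem 2.3(ii) give, on bounded sets,
$$|\Delta_h^{m+1}G_f|=|\Delta_hG_{\Delta_h^mf}|\le C|h|^\gamma. \tag{3.11}$$
By Marchaud's inequality (DeVore and Lorentz (1993), Chapter 2), a bounded continuous function on an interval whose differences of order $m+1$ are $O(|h|^\gamma)$, with $\gamma\ne1$, has first differences of order $O(|h|^{\min(\gamma,1)})$. Applying this along lines gives
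$$G_f(\theta_n^*)-A=O_P(t^{\min(\gamma,1)}), \tag{3.12}$$
uniformly over the class. If $p>3/2$, then $Q$ is locally square integrable, so $\hat A_n-G_f(\theta_n^*)=O_P(t)$. In this case $\gamma/(2\beta+1)>1/2$, and $\hat\Sigma_n$ attains the stated rate.

If $p<3/2$, put $b=n^{-1/(2\beta+1)}$, and replace $Q$ in the definition of $\hat A_n$ by
$$\bar Q=\sum_{j=1}^{m+1}(-1)^{j+1}\binom{m+1}{j}Q_{jb}.$$
By (3.11), for bounded $\phi$,
$$|E\bar Q(X_1-\phi)-G_f(\phi)|=\Big|\int\Delta_y^{m+1}G_f(\phi)\,\eta_b(y)\,dy\Big|\le Cb^\gamma.$$
By (3.9), $|Q(x)|\le C\sum_i|x^{(i)}|^{1-p}|x_i|^{p-2}$. Averaging separately in $x_i$ and $x^{(i)}$ gives
$$|\bar Q(x)|\le C\sum_i|x^{(i)}|^{1-p}(|x_i|+b)^{p-2}.$$
The function $|y|^{2-2p}(1+|y|)^{-d}$ is integrable on $R^{d-1}$, so $E|\bar Q(X_1-\phi)|^2\le Cb^{2p-3}$. The sampling error is therefore $O_P(n^{-1/2}b^{p-3/2})=O_P(b^\gamma)$. Together with (3.12) and $\hat B_n-B=O_P(t)$, this proves the upper bound.

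For the lower bound, use Proposition 3.2 with $f_1=f_0$ and $\tau=1$. Then $\theta_1=0$, and $O$ lies in the class for large $M$. Let $\zeta\ge0$ be a nonzero smooth function supported in $\{0<x_1<1,\ 1/8<|x^{(1)}|<1/4\}$. For small $b>0$, put
$$g_b(x)=b^\beta\zeta(x_1/b,x^{(1)}).$$
After multiplying $\zeta$ by a small constant, we have $\|g_b\|_{(\beta)}\le1$ and $\|g_b\|_{L^2}\le b^{\beta+1/2}$. By (3.10),
$$\{G_{g_b}(0)\}_{11}\ge cb^\gamma,\qquad\{G_{g_b}(-te_1)\}_{11}\le Cb^\gamma(b/t)^{2-p}.$$
Part (a) of Proposition 3.2 gives $\mu_O(t)\ge ct$. Part (b), with $b=t^{2/(2\beta+1)}$, gives $\mu_O(t)\ge ct^{2\gamma/(2\beta+1)}$. Part (c), with $h=-te_1$ and $b$ a sufficiently small fixed multiple of $t$, gives $\mu_O(t)\ge ct^\gamma$. Thus $\mu_O(n^{-1/2})\ge cn^{-\kappa}$, and (3.5) completes the proof. □

## 4. Concluding remarks

(a) Condition 2.1 includes a tail bound, which Bose and Chaudhuri did not need for the Euclidean norm. Some restriction of this kind is necessary in general. For the $\ell_p$ norm with $1<p<2$, spread mass $2^{-j-1}$ uniformly over a small ball around each of $\pm je_2$, $j\ge1$. The density is locally bounded and has median zero, but $A_{11}=\infty$ if the radii decrease fast enough. The lower bounds are unaffected, since they use only densities with normal tails.

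(b) For polyhedral norms, including $\ell_1$ and $\ell_\infty$, the measure $Q$ is singular. Theorem 2.1 then shows that no estimate is uniformly consistent on $\mathcal G$, and that no rate tending to zero holds at all of its members. For these medians the univariate difficulty persists in every dimension.

(c) The lower bounds concern the limiting dispersion in a model without symmetry assumptions. They do not determine the best rates in centrally symmetric or elliptical submodels. We have also not treated the boundary cases $p=3/2$ and $\beta=2-p$ of Theorem 2.4, or adaptation to an unknown $\beta$ when $p<3/2$.
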